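\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,xspace}

\newcommand\ica{\texttt{imbalance-correcting algorithm}\xspace}
\newcommand\tmr{\texttt{token-merging routine}\xspace}
\newcommand\tica{\texttt{timed imbalance-correcting algorithm}\xspace}
\newcommand{\Vwb}{V_{\textup{wb}}}
\newcommand{\nm}{\operatorname{name}}
\newcommand{\md}{\operatorname{mode}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Weight-balancing anonymous synchronous digraphs in cubic time
  by timed imbalance corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper studies how fast a strongly connected digraph with $n$
  agents and $m$ edges can be weight-balanced by imbalance
  corrections. In such a correction, an agent whose weighted in-degree
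  exceeds its weighted out-degree adds the difference to one out-edge.
  Nothing else is communicated. Gharesifard and Cort\'es proved that
  one strategy of this kind converges in finite time, and gave no
  bound on that time. We consider synchronous agents that have memory,
  count rounds from a common start, and may postpone a correction. The
  main contribution is a deterministic strategy that reaches exact
  balance in $O(n^3)$ rounds from arbitrary positive real weights,
  without identifiers or global knowledge of the digraph. Its time is
  also $O(nm\log n)$, and a variant takes $O(nm)$ rounds if the average
  degree is known up to a constant factor. We show that every strategy
  made of imbalance corrections needs $\Omega(nm)$ rounds on some
  digraph with at most $m$ edges, for $2n\le m\le n^2$. The cubic bound
  is therefore optimal in this class.
\end{abstract}

\section{Introduction}

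Many coordination algorithms for networks with one-way links, average
consensus among them~\cite{OM}, require the weights entering and leaving
each agent to have the same sum. Every strongly connected digraph admits
positive weights with this property~\cite{Loh}. Finding them in a
distributed way is harder, because an agent does not directly observe
the effect of its decisions on its out-neighbors.

Gharesifard and Cort\'es~\cite{GC} gave a very economical solution. In
their \ica, each agent with positive imbalance adds that imbalance to an
out-edge of minimum weight. The remaining agents are silent, the weight
updates are the only messages, and the total imbalance never grows.
Their main convergence result~\cite[Theorem~4.4]{GC} states that balance
is reached in finite time from any initial weights. The time complexity
is left open there. The bound $O(n^4)$ is stated for a second algorithm,
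which also communicates against the direction of the edges. Rules that
select a least used out-edge can produce exponentially long walks on
digraphs~\cite{KS}, so we look for a different rule.

Later work on one-way networks has followed two lines. For real weights,
there are iterations that converge asymptotically~\cite{RCH}, even with
quantized messages~\cite{LMS}. For integer weights started from a
prescribed assignment, Rikos, Charalambous and
Hadjicostis~\cite{RCH,RH,Rikos} give finite-time algorithms in which an
agent may change all its out-edges at once. The best bound that we know
to be reported for them is $O(n^6)$. If all agents may send large
messages in every round, one can instead use general methods for
anonymous networks, which stabilize in linear time~\cite{BV,Vig}. That
communication model is much stronger, and our lower bound does not apply
to it. We know of no earlier polynomial bound for strategies that use
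only the updates of~\cite{GC}.

We make three contributions. The first is an $\Omega(nm)$ lower bound for
strategies that use only these updates, even with identifiers and
randomization. The second is the \tmr, which reduces the number $k$ of
agents with positive imbalance in $O(nm/k^2)$ rounds when its parameters
are suitably chosen. The third, and the main one, is the \tica
(Theorem~\ref{th:main}). It replaces ``finite time''
in~\cite[Theorem~4.4]{GC} by $O(n^3)$ rounds, for every strongly
connected digraph and all positive initial weights. The agents remain
anonymous, know no global parameter, and transmit only their corrections.
In contrast with~\cite{GC}, they use memory and a common round counter,
and they may wait before correcting. We do not bound the time of the
minimum-weight rule itself.

Several ingredients are known. Imbalances are viewed as tokens
in~\cite{GC}. Our search uses Tarjan's low values~\cite{Tarjan}, and it
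backtracks around directed cycles as in the $O(nm)$ traversal of
unidirectional networks by Afek and Gafni~\cite{AG}, which is the closest
work in technique. The lower bound adapts the usual hidden-edge argument
for traversal. Encoding data in waiting times is
classical~\cite{FL,Santoro}, and has been used for gathering labeled
agents in undirected graphs~\cite{BDP}. The traversal in~\cite{AG} relies
on a single token that carries data. Here there are many tokens, they
carry no data, they can disappear, and an agent cannot tell whether the
token it receives is the one it sent. What is new is a search in which
every harmful confusion of tokens forces two of them to merge, and does
so fast enough that all the mergers together cost no more, in order of
magnitude, than one traversal.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:lower}
proves the lower bound. Section~\ref{sec:algo} presents and analyzes the
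algorithms. Section~\ref{sec:concl} lists some open questions.

\section{Mathematical preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a strongly connected digraph with $n\ge2$
vertices, called agents, and $m$ edges. Self-loops do not affect balance,
and we discard them. Thus $n\le m\le n^2$. A weight assignment
$A=(a_{uv})$ gives a positive real weight to each edge and zero to all
other pairs. The \emph{imbalance} of $v$ and the \emph{total imbalance}
are
\[
  \omega(v)=\sum_{u}a_{uv}-\sum_{u}a_{vu},\qquad
  \Vwb(A)=\sum_{v}|\omega(v)|.
\]
The imbalances sum to zero, and $A$ is \emph{weight-balanced} if they all
vanish. Logarithms are to base $2$.

\subsection{Imbalance-correcting strategies}

Each agent numbers its out-edges in an arbitrary way and knows its own
imbalance. Time is divided into synchronous rounds, counted from a common
start. As in~\cite{GC}, arithmetic on weights is exact.

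\begin{definition}[Imbalance-correcting strategy]\label{def:strategy}
  A strategy is \emph{imbalance-correcting} if, in each round, every
  agent $v$ with $\omega(v)>0$ either waits or adds $\omega(v)$ to the
  weight of one out-edge, and no other weight changes. The head of the
  edge sees the new weight at the beginning of the next round. There is
  no other communication.
\end{definition}

The algorithm of~\cite[Theorem~4.4]{GC} is the strategy that never waits
and always uses an edge of minimum weight.

\subsection{Tokens}

An agent with positive imbalance \emph{holds a token}, and by making a
correction it \emph{sends} the token along the corrected edge. The
\emph{destination} of a token in a round is the head of that edge, or the
holder if it waits. A \emph{collision} occurs when two tokens have the
same destination.

\begin{lemma}[Monotonicity]\label{le:mono}
  Under any imbalance-correcting strategy:
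  \begin{enumerate}
  \item[(a)] a nonnegative imbalance stays nonnegative, and $\Vwb$ does
    not increase;
  \item[(b)] the number of tokens does not increase, and it decreases in
    any round that has a collision or after which some destination holds
    no token;
  \item[(c)] there is no token if and only if no imbalance is negative,
    and in that case the weights are balanced and never change again.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In one round, $\omega(v)$ is reset to zero if $v$ sends, and is then
  increased by the amounts sent to $v$. Hence the negative part of
  $\omega(v)$ does not increase. Since $\Vwb$ is twice the sum of the
  negative parts, (a) follows. Every holder at the end of the round is
  the destination of some token, which gives (b). Statement (c) holds
  because the imbalances sum to zero.
\end{proof}

An interval of rounds is \emph{quiet} if it ends with as many tokens as it
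began with. In a quiet interval, tokens move without colliding or
disappearing.

\section{How fast can imbalances be corrected?}\label{sec:lower}

The following bound holds in a more generous model. Agents may have
distinct identifiers and random bits, may know $n$ and $m$, and may attach
arbitrary data to their corrections. Their only other initial information
consists of the local numbers and the weights of their incident edges.

\begin{proposition}[Lower bound]\label{pr:lower}
  Let $n\ge8$, $q=\lfloor n/4\rfloor$ and $q\le r\le q^2$. For every
  imbalance-correcting strategy, there are a strongly connected digraph
  with $n$ agents and $n+r$ edges, and initial weights in
  $\{1,\dots,r\}$ with $\Vwb=2$, for which the expected time to reach
  balance is at least $n(r-1)/4$.
\end{proposition}
\begin{proof}
  Let $\ell=n-q-2$. Define $G_0$ on the vertices
  $c,g_1,\dots,g_q,b_1,\dots,b_\ell$. It has the edges $(c,g_i)$, the
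  path $b_1,\dots,b_\ell,c$, and a set $F$ of $r$ edges $(g_i,b_j)$ with
  $j\le q$ that includes every $(g_i,b_1)$. Each $(g_i,b_j)\in F$
  determines a cycle $c,g_i,b_j,\dots,b_\ell,c$. Weight each edge by the
  number of these cycles that contain it. This assignment is positive and
  balanced, and the edges of $F$ have weight $1$.

  For $f\in F$, obtain $G_f$ by subdividing $f$ with a new vertex $z$ and
  adding the edge $(z,c)$. Give weight $1$ to the three edges at $z$, and
  keep the local numbers that $f$ had at its two ends. Then $G_f$ is
  strongly connected, with $n$ agents and $n+r$ edges. Its only nonzero
  imbalances are $\omega(c)=1$ and $\omega(z)=-1$. Thus there is one
  token, and balance is reached only when it gets to $z$.

  The initial information of each agent other than $z$ is independent of
  $f$, and $z$ never transmits. Fix the random bits. There is then a walk
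  in $G_0$, independent of $f$, that the token follows in $G_f$ until the
  walk first uses $f$. Two uses of edges of $F$ are at least
  $\ell-q+3>n/2$ rounds apart. Therefore the $i$th distinct edge of $F$
  is used, if ever, no earlier than round $(i-1)n/2$. The average of the
  balancing time over $f$ is thus at least $n(r-1)/4$. Take expectations
  and choose the worst $f$.
\end{proof}

\section{Strategies for balancing a digraph in polynomial
  time}\label{sec:algo}

By Lemma~\ref{le:mono}, it is enough to remove all tokens. We first design
a routine that cannot be quiet when there are many tokens. A collision
counts as a success, so the routine needs to behave sensibly only in quiet
executions.

\subsection{The \tmr}

The routine has integer parameters $s\ge2$ and $h\ge1$. Informally, it
works as follows:
\begin{enumerate}
\item each token starts a depth-first search, limited to $s$ agents and
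  $h$ steps;
\item when a search probes an edge to a visited agent, stored pointers
  lead the token to the current agent of some search, possibly a
  different one;
\item searches that exchange tokens compare five integers by means of
  delays, and a disagreement causes a collision;
\item finally, the searches that could not continue repeat some of their
  steps while the others wait.
\end{enumerate}

We now give the formal description. A \emph{pass} consists of $2s$ rounds,
numbered from $0$. A token sent in round $j$ \emph{arrives at time} $j+1$.
The \emph{search stage} has $h$ \emph{slots} of $14$ passes each, and the
\emph{replay stage} has $h$ passes. An execution therefore lasts $30sh$
rounds.

\medskip\noindent(Variables and initialization)

An agent is \emph{fresh}, \emph{open} or \emph{closed}, and some open
agents are \emph{tops}. An open agent $x$ stores a name $\nm(x)$, a mass
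$\mu(x)$, a low value $\lambda(x)$, possibly an out-edge $\beta(x)$, and
the list of its out-edges that are \emph{done}. A top also stores a size
$\nu(x)$. An agent that is neither fresh nor a top stores an out-edge,
called its \emph{pointer}. To \emph{open with name $j$} means to become a
top with $\nm=\lambda=\nu=j$, with $\mu=1$, and with no edge done.
Initially, the holders of tokens open with name $1$ and all other agents
are fresh. Nothing is kept from earlier executions.

At the start of each slot, and at the end of the search stage, a top $x$
is
\begin{itemize}
\item \emph{full} if $\nu(x)=s$;
\item \emph{stuck} if it is not full, all its out-edges are done, and
  $\lambda(x)=\nm(x)$;
\item \emph{active} otherwise.
\end{itemize}
An active top that has an out-edge not yet done \emph{probes}: it selects
the first such edge and sets $\md(x)=0$. Any other active top
\emph{retreats}: it selects $\beta(x)$ and sets $\md(x)=1$. To
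\emph{launch} is to send the token along the selected edge.

\medskip\noindent(One slot of the search stage)

Unless told otherwise, agents with a pointer send an arriving token along
it at once, and all other agents wait.
\begin{description}
\item[Pass 1.] Each active top $x$ launches in round $\nu(x)$. An active
  top that ends this pass without a token is \emph{advancing}. The other
  active tops are \emph{returning}, and only they launch in the remaining
  passes.
\item[Pass 2.] Returning tops launch in round $0$. Each agent that a token
  reaches records the arrival time. In later passes, the \emph{lag} of an
  arrival is its time minus this recorded time.
\item[Pass 3.] Returning tops launch in round $0$. An open agent that sees
  lag zero marks itself for this slot and, if it is not a top, delays the
  token by a number of rounds equal to its name. A returning top $x$ sets
  $e(x)$ equal to the lag it sees if this is positive, and to $\nm(x)$
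  otherwise.
\item[Passes 4--13.] Two passes are made for each variable
  $u\in\{\md,\nm,\nu,\mu,e\}$. In the first, each returning top $x$
  launches in round $u(x)$, and each agent reached stores the lag as its
  \emph{received value} of $u$. In the second, $x$ waits if its received
  value exceeds $u(x)$, and otherwise launches in round $0$.
\item[Pass 14.] Retreating tops launch in round $0$. An open agent that is
  not a top \emph{stops} an arriving token if its child name, defined in
  (U1), equals its received value of $\nm$.
\end{description}
The slot ends with the following updates.
\begin{description}
\item[(U1)] A fresh agent that received a token at time $j$ of Pass~1
  opens with name $j$. An advancing top $x$ stays open but ceases to be a
  top. Its selected edge becomes its pointer and is \emph{not} marked
  done. It stores $\nu(x)+1$ as its \emph{child name}.
\item[(U2)] A returning top $x$ that probed marks the selected edge done.
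  If $e(x)<\lambda(x)$, it sets $\lambda(x)=e(x)$ and stores this edge as
  $\beta(x)$.
\item[(U3)] A retreating top $x$ becomes closed, with pointer $\beta(x)$.
  A marked agent that was reached in Pass~14 adds its received value of
  $\mu$ to its mass. An agent that stopped a token drops its pointer and
  becomes a top, with its received value of $\nu$ as its size.
\end{description}

\medskip\noindent(Replay stage)

Let $x$ be stuck at the end of the search stage. Its \emph{window} $I(x)$
is the interval of slots from the first one after $x$ opened to the last
one in which $x$ was an active top. In the $t$th replay pass,
$1\le t\le h$, a top $x$ \emph{takes part} if it is stuck and $t\in I(x)$.
The other tops wait throughout the pass. Any other holder of a token acts
as follows.
\begin{description}
\item[(R1)] In rounds $0,\dots,s-1$, if it was open and not a top at the
  start of slot $t$, it sends along the pointer that it had then.
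\item[(R2)] In round $s$, it sends along the edge that it selected in slot
  $t$.
\item[(R3)] In later rounds, it sends along its final pointer, or waits if
  it is a top.
\end{description}

In an execution that is not quiet, an instruction may call for a token or
a value that the agent does not have. The agent then skips it. A holder
with no applicable instruction waits. Thus the routine always complies
with Definition~\ref{def:strategy}. The decisions of an agent depend only
on the parameters, its out-degree, the round number, and the rounds in
which its imbalance has been positive.

\subsection{Properties of quiet executions}

In this subsection, we fix a quiet execution with $k\ge1$ tokens. We show
that the following properties hold between slots.
\begin{description}
\item[(P1)] The edges along which tops have advanced form $k$ disjoint
  directed trees, called \emph{territories}. They are rooted at the
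  initial holders and cover the nonfresh agents. The open agents of a
  territory form a tree path, its \emph{stack}, from the root up to its
  unique top. Each agent below the top points to the next one and stores
  the name of that agent as its child name. The agents of the territory
  are named $1,\dots,\nu$ in order of opening, where $\nu\le s$ is the
  size stored by the top. The tokens are exactly at the tops, and all
  out-edges of closed agents are done.
\item[(P2)] From each nonfresh agent $w$, the pointers lead to a top. Let
  $\ent(w)$, the \emph{entry} of $w$, be the first open agent on this
  path, possibly $w$ itself. The \emph{basin} $B(z)=\{w:\ent(w)=z\}$ of
  each open agent $z$ has $\mu(z)$ elements. The masses on each stack sum
  to the size stored by its top.
\item[(P3)] For each nonfresh $w$, the number $\eta(w)=\nm(\ent(w))$ has
  never increased. If $x$ is open and $\lambda(x)<\nm(x)$, then $\beta(x)$
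  leads to a nonfresh agent $w$ with $\eta(w)\le\lambda(x)$.
\end{description}
These hold initially. A basin may contain agents of other territories.
Even so, (P2) shows that exactly $\nu(x)\le s$ agents lead to a given top
$x$. This is why a pass can have length $2s$, however large $n$ is.

For an active top $x$, let $w_x$ be the head of its selected edge. Let $R$
be the set of active tops $x$ for which $w_x$ is not fresh. The
\emph{route} of $x\in R$ is its selected edge followed by the pointer path
from $w_x$. It has at most $s$ edges and ends at a top, which we denote by
$\sigma(x)$.

\begin{lemma}[Effect of a slot]\label{le:slot}
  Suppose that \textup{(P1)--(P3)} hold at the start of a slot.
  \begin{enumerate}
  \item[(a)] The map $\sigma$ is a permutation of $R$, and $R$ is the set
    of returning tops. Tops that are not active are unaffected by the
    slot.
  \item[(b)] For $x\in R$, the variables $\md,\nm,\nu,\mu,e$ have the same
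    values at $x$ and at $\sigma(x)$. Moreover, $e(x)=\eta(w_x)$,
    evaluated at the start of the slot.
  \item[(c)] If $x$ retreats, then $e(x)\le\lambda(x)$, the agent
    $\ent(w_x)$ stays open, and $B(x)$ is added to its basin. No other
    existing basin changes.
  \item[(d)] \textup{(P1)--(P3)} hold at the end of the slot.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Every delay is at most $s$, so each token completes its trip within its
  pass. No token reaches a top that still holds its own token, since that
  would be a collision.

  (a) In Pass~1, the token of $x\in R$ goes to $\sigma(x)$, and the token
  of any other active top $x$ goes to the fresh agent $w_x$. These
  endpoints are distinct, and none is an inactive top. Suppose that an
  active top $x\notin R$ receives a token. Then it launches again in
  Pass~2, while $w_x$ still holds the first token, and a collision occurs.
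  Hence $\sigma$ maps $R$ injectively into $R$. The members of $R$ are
  therefore the returning tops, and the other active tops advance to
  distinct fresh agents.

  (b) Distinct routes end at distinct tops, so no agent receives tokens
  from two routes. The lag that an agent sees is therefore the delay
  accumulated on its route. In Pass~3, the only open agent that sees lag
  zero from the token of $x$ is $\ent(w_x)$, and all later agents see lag
  $\eta(w_x)\ge1$. Thus the marked agents are the entries of the routes,
  and $e(\sigma(x))=\eta(w_x)$.

  Consider the five variables in turn. In the first pass for $u$, every
  agent reached from $x$ receives the value $u(x)$. Suppose that $u$ is
  not constant on some cycle of $\sigma$. Some top on that cycle receives
  a value larger than its own, and it waits in the second pass. A top with
  the largest value launches. Hence there is an $x$ on the cycle that
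  launches while $\sigma(x)$ waits, which gives a collision. So $u$ is
  constant on each cycle, and every member of $R$ again holds a token
  after the second pass. In particular, $e(x)=e(\sigma(x))=\eta(w_x)$.

  (c) Let $x$ retreat. Low values start at the name and never increase, so
  $\lambda(x)<\nm(x)$. By (P3), $x\in R$. By (b), $\sigma(x)$ also
  retreats, and
  \begin{equation}\label{eq:retreat}
    e(x)=\eta(w_x)\le\lambda(x)<\nm(x)=\nm(\sigma(x)).
  \end{equation}
  Therefore $z=\ent(w_x)$ lies strictly below $\sigma(x)$ on its stack and
  stays open. Once $x$ is closed, its pointer path reaches $z$ through
  agents that were already closed. Thus $B(x)$ joins $B(z)$. Only the
  closing of an agent can alter an existing entry, so no other existing
  basin changes.

  (d) If $x$ advances, its token arrives at time $\nu(x)+1\le s$. The new
  top has this number as its name and size, and its basin consists of
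  itself. This preserves (P1) and (P2).

  Let $x$ retreat, with $z$ as in (c). Its route passes through the parent
  $y$ of $\sigma(x)$. Names increase along a stack, so $y$ is the only
  agent on the route that stops the token in Pass~14. Thus $y$ becomes the
  top of its territory, with size $\nu(x)=\nu(\sigma(x))$. The agent $z$
  is reached in Pass~14 and adds $\mu(x)=|B(x)|$ to its mass. This stack
  loses the mass $\mu(\sigma(x))$ and gains the equal mass $\mu(x)$. Hence
  (P1) and (P2) are preserved.

  Finally, $\eta$ changes only on the basins of retreating tops, where it
  decreases by~\eqref{eq:retreat}. Together with (b) and (U2), this gives
  (P3).
\end{proof}

Let $x$ be stuck at the end of the search stage. Denote by $T(x)$ the set
consisting of $x$ and its descendants in its territory. Since $x$ never
closes, these are the agents of the territory with name at least $\nm(x)$.
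At the end of the stage, all their out-edges are done. At any time when
$x$ is open, let $D(x)$ be the union of the basins of the agents strictly
below $x$ on its stack.

\begin{lemma}[Stuck tops]\label{le:stuck}
  Let $x$ be stuck at the end of the search stage.
  \begin{enumerate}
  \item[(a)] In no slot after $x$ opens does an active top select an edge
    with head in $D(x)$.
  \item[(b)] The set $D(x)$ never changes, and $|B(x)|=|T(x)|$ at the end
    of the stage.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $b=\nm(x)$. Suppose that an active top $x'$ has $w_{x'}\in D(x)$.
  Then $y=\sigma(x')$ is the top of the territory of $x$. By
  Lemma~\ref{le:slot}, it is returning and $e(y)=\eta(w_{x'})<b$. Consider
  the last slot, after $x$ opens, in which the top $y$ of this territory
  is returning and has $e(y)<b$. Note that $y\in T(x)$.

  If $y$ probes in this slot, then $\lambda(y)<b$ from then on. Since $x$
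  ends with $\lambda(x)=b$, we have $y\ne x$. So $y$ retreats in a later
  slot, and in that slot $e(y)\le\lambda(y)<b$. This contradicts the
  choice of the slot.

  If $y$ retreats, then $y\neq x$, and $\eta(y)<b$ from then on. The
  parent of $y$ belongs to $T(x)$, and its edge to $y$ is not yet done.
  The parent therefore probes this edge in a later slot, and obtains the
  value $e=\eta(y)<b$. This is again a contradiction, and (a) follows.

  By (a) and Lemma~\ref{le:slot}(c), the set $D(x)$ is constant. When $x$
  opens, $\nu(x)=b$ and $\mu(x)=1$, so $|D(x)|=b-1$ by (P2). At the end of
  the stage, (P1) and (P2) give $|B(x)|=\nu(x)-(b-1)=|T(x)|$.
\end{proof}

A search may be stuck because its probes led to other searches, which sent
it their own tokens in exchange. The replay stage turns this situation
into a collision.

\begin{lemma}[Effect of the replay]\label{le:replay}
  In a quiet execution with $k\ge1$, no top is stuck at the end of the
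  search stage.
\end{lemma}
\begin{proof}
  Suppose that the set $S$ of stuck tops is nonempty. Using the final
  basins, let
  \[
    W=\bigcup_{x\in S}T(x),\qquad U=\bigcup_{x\in S}B(x).
  \]
  Both unions are disjoint, so $|W|=|U|$ by Lemma~\ref{le:stuck}(b).

  Consider the $t$th replay pass, and assume that it starts with the
  tokens at the tops. Let $x$ take part. An inactive top stays inactive,
  so the top $y$ of the territory of $x$ was active in slot $t$. By (R1),
  the token of $x$ climbs the stack of slot $t$ and waits at $y$. By (R2),
  it crosses the edge that $y$ selected in slot $t$. The head of this edge
  is not fresh at the end of the search stage, so (R3) leads the token to
  a top in at most $s-1$ steps. This top must take part in the pass, for
  otherwise there is a collision. By induction, every replay pass starts
  and ends with one token at each top.

  We claim that every edge $(y,w)$ with $y\in W$ has $w\in U$. Let
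  $y\in T(x)$, with $x\in S$. The edge is done, so $y$ selected it in some
  slot $t\in I(x)$. By the previous paragraph, the final pointers lead
  from $w$ to some $x'\in S$ with $t\in I(x')$. Hence
  $w\in B(x')\cup D(x')$. The agent $x'$ was open at the start of slot
  $t$, and $D(x')$ has not changed since. Lemma~\ref{le:stuck}(a)
  therefore excludes $w\in D(x')$, and the claim follows.

  Each member of $W$ is either in $S\subseteq U$ or the child of a member
  of $W$. By the claim, $W\subseteq U$, and hence $W=U$. So no edge leaves
  $W$, and strong connectedness gives $W=V$. Every agent has therefore
  held a token. By Lemma~\ref{le:mono}(a), no imbalance is negative, and
  by Lemma~\ref{le:mono}(c), there is no token. This contradicts $k\ge1$.
\end{proof}

\begin{proposition}[Progress of the \tmr]\label{pr:progress}
  If the routine starts with $k>n/s+3m/h$ tokens, then it ends with fewer
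  than $k$ tokens.
\end{proposition}
\begin{proof}
  Otherwise the execution is quiet, and by Lemma~\ref{le:replay} every
  final top is full or active. Territories are disjoint, so at most $n/s$
  tops are full. A territory whose final top is active had an active top
  in all $h$ slots. In each slot, an active top opens an agent, marks an
  edge done, or closes. There are at most $2n+m\le3m$ such events in
  total, so at most $3m/h$ final tops are active. Thus $k\le n/s+3m/h$, a
  contradiction.
\end{proof}

\begin{example}[Execution of the \tmr]
  {\rm Consider the cycle $x,y,z_1,\dots,z_r,x$ with the additional edge
    $(y,x)$, which is the first out-edge of $y$. Give weight $3$ to
    $(x,y)$ and $(z_r,x)$, and weight $1$ to the other edges. Then
    $\omega(x)=\omega(y)=1$ and $\omega(z_r)=-2$. Let $2\le s\le r$ and
    $h\ge s$. In the first slot, $x$ and $y$ exchange tokens and all five
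    comparisons agree. After it, $x$ is stuck. The other search advances
    until $z_{s-1}$ is a full top, and no token reaches $z_r$. In the
    first replay pass, $x$ sends its token to $y$ again. The pointers now
    lead to $z_{s-1}$, where the two tokens merge. \oprocend}
\end{example}

\subsection{The \tica}

Let $N$ and $M$ be powers of two with $2\le N\le M$. The
\emph{$(N,M)$-sweep} goes through the levels $K=N,N/2,\dots,1$. At level
$K$, it executes the \tmr $K$ times, with
\[
  s=4N/K,\qquad h=12M/K.
\]

\begin{lemma}[Sweeps]\label{le:sweep}
  The $(N,M)$-sweep lasts fewer than $2880\,NM$ rounds. If $N\ge n$ and
  $M\ge m$, it ends with balanced weights, whatever the weights at its
  start.
\end{lemma}
\begin{proof}
  Level $K$ lasts $30Ksh=1440\,NM/K$ rounds, and summing over $K$ gives
  the first statement. If $N\ge n$ and $M\ge m$, then $n/s+3m/h\le K/2$ at
  level $K$. By Proposition~\ref{pr:progress}, each execution at this
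  level that starts with more than $K/2$ tokens loses one. So if the level
  starts with at most $K$ tokens, it ends with at most $K/2$. There are at
  most $N$ tokens initially, and hence none after level $1$.
\end{proof}

It remains to do without the knowledge of $n$ and $m$. To each pair of
powers of two with $2\le N\le M\le N^2$, assign the \emph{price}
\[
  p(N,M)=NM\,\min\Big\{\log(NM),\ \Big(1+\log\frac MN\Big)^2,\
  \Big(1+\log\frac{N^2}M\Big)^2\Big\}.
\]
The \tica performs the sweeps of all these pairs in order of nondecreasing
price, breaking ties lexicographically. This schedule does not depend on
the digraph, so each agent can follow it from its round counter.

\begin{theorem}[Convergence time of the \tica]\label{th:main}
  Let $G$ be a strongly connected digraph with $n\ge2$ agents and $m$
  edges, and let $A_0$ be any assignment of positive real weights. In the
  synchronous model of Section~\ref{sec:prelim}, the following hold.
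  \begin{enumerate}
  \item[(a)] The \tica is a deterministic imbalance-correcting strategy
    that uses no identifiers and no global information on $G$. It reaches
    a weight-balanced assignment in $O(\gamma nm)$ rounds, where
    \[
      \gamma=\min\big\{\log n,\ \log^2(2m/n),\ \log^2(2n^2/m)\big\}.
    \]
    In particular, its time is $O(n^3)$, and it is $O(n^2)$ if $m=O(n)$.
  \item[(b)] If all agents are given the same number $\rho\ge m/n$, a
    different order of sweeps reaches balance in $O(\rho n^2)$ rounds.
  \item[(c)] In both cases, $\Vwb$ never increases, integer weights remain
    integers, and nothing is transmitted once balance is reached. If this
    takes $\tau$ rounds, no weight grows by more than $\tau\Vwb(A_0)/2$.
  \end{enumerate}
  The time bounds do not depend on $A_0$.
\end{theorem}
\begin{proof}
  (a) We claim that the sum of $NM$ over the pairs with price at most $P$
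  is $O(P)$. Classify these pairs by the term that attains the minimum in
  the price. At most $i$ pairs have $NM=2^i$, so the first class
  contributes at most $\sum_{i:\,i2^i\le P}i2^i\le2P$. In the second
  class, fix the integer $j=\log(M/N)\ge0$. The products $NM$ are then
  distinct powers of two bounded by $P/(1+j)^2$, so their sum is at most
  $2P/(1+j)^2$. The sum over $j$ is $O(P)$. The same argument with
  $j=\log(N^2/M)$ covers the third class.

  Now let $N=2^{\lceil\log n\rceil}$ and $M=2^{\lceil\log m\rceil}$. Then
  $2\le N\le M\le N^2$ and $p(N,M)=O(\gamma nm)$. By the claim and
  Lemma~\ref{le:sweep}, the sweep of this pair ends within $O(\gamma nm)$
  rounds and leaves balanced weights. The cubic bound follows because
  $\xi^{-1}\log^2(2\xi)$ is bounded for $\xi=n^2/m\ge1$.

  (b) Round $\rho$ up to a power of two and perform the
  $(N,\rho N)$-sweeps for $N=2,4,8,\dots$. The first one with $N\ge n$
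  balances the digraph. The lengths up to that point form a geometric
  series with sum $O(\rho n^2)$.

  (c) Each correction adds a positive imbalance. This is an integer if the
  weights are integers, and it is at most $\Vwb/2$. The statement now
  follows from Lemma~\ref{le:mono}.
\end{proof}

\begin{corollary}[Time complexity of imbalance correction]\label{co:opt}
  Consider the worst case over strongly connected digraphs with $n\ge8$
  agents and over positive initial weights. The least balancing time of an
  imbalance-correcting strategy is $\Theta(n^3)$, and the \tica attains
  it. Over such digraphs with at most $m$ edges, where $2n\le m\le n^2$
  and the strategy may depend on the ratio $m/n$, the least time is
  $\Theta(nm)$.
\end{corollary}
\begin{proof}
  The upper bounds follow from Theorem~\ref{th:main}. For the lower
  bounds, apply Proposition~\ref{pr:lower} with $r=\min\{m-n,q^2\}$,
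  taking $m=n^2$ for the first statement. Then $r\ge q\ge2$ and
  $r\ge m/64$, so $n(r-1)/4=\Omega(nm)$.
\end{proof}

\begin{remark}[Recovery from perturbations]
  {\rm Suppose that the agents know bounds $N\ge n$ and $M\ge m$ and
    repeat the $(N,M)$-sweep periodically. If the weights are replaced by
    other positive weights at any time, Lemma~\ref{le:sweep} applies to
    the next complete sweep. Balance is therefore restored within $O(NM)$
    rounds of the last perturbation. \oprocend}
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that the weight updates of~\cite{GC} suffice to balance any
strongly connected digraph in $O(n^3)$ rounds, from any positive weights,
when synchronous agents have memory and choose the moment of each update.
No strategy made of these updates has a smaller worst-case order, even
with identifiers, random bits and attached data.

Three questions remain. Without an estimate of the average degree, our
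upper and lower bounds differ by a factor of at most $O(\log n)$ at
intermediate densities, and we do not know whether this factor is needed.
The lower bound uses nonuniform initial weights, so a faster strategy may
exist when all weights start at $1$. Finally, the routine depends on exact
timing, and it would be useful to know how much data must accompany a
correction for polynomial time to be possible in asynchronous networks.

\end{document}
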